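\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hg}{\widehat g}
\newcommand{\hG}{\widehat G}
\DeclareMathOperator{\Proj}{Proj}

\begin{document}
\title{Minimax Optimal Online Convex Optimization under Sub-Gradient Observation Failures with Unknown Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider online convex optimization in which the sub-gradient of round $t$ reaches the learner only with probability $p_t$. Gokcesu and Kozat gave optimal bounds on the first two moments of the regret for a learner that is told $p_t$. We show that it suffices to have $M$ candidate models of the observation process, one of which is correct. If $p_t\ge p$, our algorithm attains their expected regret bound, with the same leading constant, up to an additive term of order $DL(1+\log M)/p$ that does not grow with the horizon. Here $D$ is the diameter of the decision set and $L$ is the Lipschitz constant. For every horizon $T$, every $M$, every $p\le1/2$ and every $\theta\ge1$, we prove that the minimax $\theta$-norm of the positive part of the regret is $DL\min\{T,\sqrt{\theta T/p}+(\log M)/p\}$ up to universal constants. We also show that the leading term of the expected regret is necessary for each individual observation process. Finally, we remove the lower bound on $p_t$ and obtain a regret guarantee when the observation probabilities are generated by a completely unknown prior.
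\end{abstract}

\section{Introduction}
An online learner makes a sequence of decisions and improves them using feedback from its environment. For convex losses, one sub-gradient per round is enough for optimal worst-case regret \cite{Zinkevich}. When feedback passes through unreliable sensors or links, some sub-gradients never arrive, and the chance of a failure may depend on time, on side information and on earlier failures. The observed sub-gradients are then a distorted sample of the whole sequence.

The usual remedy divides each observed sub-gradient by its probability of being observed. This requires the probability, which is rarely known. An estimate can be substituted, but an adversary can align the losses with the estimation error, so that the error enters the regret at first order.

In this paper, we cancel that first-order effect without any statistical assumption on the losses. The cost of learning the observation process is then added to the optimal regret instead of multiplying it, and we determine this cost up to a constant factor.

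\subsection{Prior Art and Comparisons}
The closest work is that of Gokcesu and Kozat \cite{GK}. They run adaptive projected descent on the vectors $o_tg_t/p_t$, where $g_t$ is the sub-gradient and $o_t\in\{0,1\}$ indicates an observation. Against a fixed comparator, their expected regret is at most $\sqrt2D\,\E G_T$, where
\begin{equation}\label{eq:G}
G_T=\Big(\sum_{t\le T:\,o_t=1}\|g_t\|^2/p_t^2\Big)^{1/2},
\end{equation}
and they bound the second moment by $6D^2\E G_T^2$. Their main result \cite[Theorem 2]{GK} states that these two bounds are minimax optimal as $T\to\infty$, using a scenario in which the probability stays constant between observations. These guarantees need either $p_t$ or a known prior from which $p_t$ can be computed. For an unknown prior, they propose an empirical plug-in method and evaluate it experimentally.

Known observation probabilities also underlie label efficient prediction \cite{CLS}. Recent work gives sharp guarantees under heavy-tailed noise \cite{Liu}, for moving comparators \cite{Aggarwal}, and noise-adaptive bounds with high probability \cite{ZZM}. These results take unbiased gradient estimates as given, and such estimates are not available when $p_t$ is unknown.

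Unknown probabilities have been estimated in games with lossy feedback \cite{Zhou} and in learning with random feedback graphs \cite{Kocak,Esposito}. Those methods use the particular structure of their observation models. For a general class of $M$ models with probabilities at least $p$, one can plug in the Bayes forecast $\widehat p_t$, whose cumulative squared Hellinger error is of order $\log M$. Bounding the bias $\sum_t|p_t/\widehat p_t-1|$ by the Cauchy--Schwarz inequality then gives regret of order $DL\sqrt{T(1+\log M)/p}$. We know of no better earlier guarantee in this generality. For constant $p$ and $\log M=\sqrt T$, it is of order $T^{3/4}$, whereas ours is of order $\sqrt T$.

Second-order dependence on estimated probabilities is familiar from doubly robust estimation \cite{RRZ}. That approach also needs a regression model for the missing values, which adversarial losses do not provide. Our weighting of the models is closer to feel-good Thompson sampling \cite{Zhang}, where a tempered likelihood is tilted by an optimistic bonus. We also borrow a projection correction \cite{CO,Cutkosky20}, clipping at the running maximum \cite{Cutkosky19}, and an auxiliary iterate for the noise \cite{NJLS}. The new element is a correction of the decision which, together with these weights, makes the estimation error enter only at second order.

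\subsection{Contributions}
\begin{itemize}
\item We attain the bound $\sqrt2D\,\E G_T$ of \cite{GK} without knowing which of $M$ arbitrary models gives $p_t$. If $p_t\ge p$, the additional regret is at most $(6\log M+4)DL/p$ (Corollary \ref{cor:floor}). The algorithm needs neither $T$ nor $L$.
\item We determine the minimax value of every moment of the regret, at every finite horizon and for every $M$, up to universal constants (Theorem \ref{thm:main}, our main result). The comparator is the best decision in hindsight. The result of \cite{GK} concerns $M=1$, $\theta\in\{1,2\}$ and $T\to\infty$.
\item We prove that expected regret of order $D\,\E G_T$ is necessary for every observation process with positive probabilities and every horizon (Theorem \ref{thm:every}).
\item We allow arbitrarily small probabilities (Theorem \ref{thm:nofloor}) and prove a regret bound for the unknown-prior setting of \cite{GK} (Theorem \ref{thm:prior}).
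\end{itemize}

\subsection{Organization}
Section \ref{sec:problem} defines the problem and Section \ref{sec:alg} gives the algorithm. Section \ref{sec:upper} bounds the moments of its regret, and Section \ref{sec:lower} proves their optimality. Section \ref{sec:nofloor} treats small probabilities and Section \ref{sec:prior} treats unknown priors. Section \ref{sec:conclusion} concludes.

\section{Problem Formulation and Notation}\label{sec:problem}
Let $\K\subset\mathbb{R}^N$ be compact and convex, with Euclidean diameter $D>0$ and projection $\Proj_\K$. A \emph{model} is a rule that announces a number in $[0,1]$ at the start of each round, using any information available to the learner at that time. The learner has $M$ models, not necessarily distinct. Round $t$ proceeds as follows.
\begin{enumerate}
\item The models announce $p_t^1,\dots,p_t^M$, and the learner chooses $w_t\in\K$.
\item The adversary chooses a convex $L$-Lipschitz function $f_t$ on $\K$ and a sub-gradient $g_t\in\partial f_t(w_t)$ with $\|g_t\|\le L$. These may depend on the whole past.
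\item A bit $o_t$ is drawn and shown to the learner, who also sees $g_t$ if $o_t=1$.
\end{enumerate}
Let $\F_t$ be generated by everything determined before $o_t$ is drawn, and write $\E_t=\E[\,\cdot\mid\F_t]$. We assume that, for a fixed but unknown index $\star$,
\[
p_t:=\Pr(o_t=1\mid\F_t)=p_t^\star\qquad\text{for all }t.
\]

The regret against $u\in\K$ and the regret in hindsight are
\[
R_T(u)=\sum_{t=1}^T\big(f_t(w_t)-f_t(u)\big)\le\sum_{t=1}^T\ip{g_t}{w_t-u},\qquad R_T=\max_{u\in\K}R_T(u).
\]
Always $|R_T(u)|\le DLT$. Since negative regret is harmless, we study the moments of $R_T^+=\max\{R_T,0\}$ through the norms $\|Y\|_\theta=(\E|Y|^\theta)^{1/\theta}$. Besides $G_T$ from \eqref{eq:G}, we use its full-feedback counterpart $Q_T=(\sum_t\|g_t\|^2)^{1/2}$. Sums over $t$ run from $1$ to $T$, logarithms are natural, and $c,C$ denote positive universal constants that may change between occurrences.

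\section{Online Projected Gradient Descent with Corrections}\label{sec:alg}
We use two known tools. \emph{Adaptive descent} on vectors $h_1,h_2,\dots$ starts at any $z_1\in\K$ and sets
\[
z_{t+1}=\Proj_\K\Big(z_t-Dh_t\Big/\sqrt{2\textstyle\sum_{s\le t}\|h_s\|^2}\Big),
\]
without moving while the denominator is zero. This is the scalar form of AdaGrad \cite{DHS}.

\begin{lemma}[{\cite[Corollary 1]{GK}}]\label{lem:ada}
For all $h_1,\dots,h_T$ and $u\in\K$, we have $\sum_t\ip{h_t}{z_t-u}\le\sqrt2D(\sum_t\|h_t\|^2)^{1/2}$.
\end{lemma}

The second tool, a form of the constraint reduction of \cite{CO,Cutkosky20}, lets us aim at a point outside $\K$.

\begin{lemma}\label{lem:proj}
Let $v,h\in\mathbb{R}^N$, $w=\Proj_\K(v)$ and $n=v-w$. Put $h^\sharp=h+\max\{0,-\ip hn\}\,n/\|n\|^2$, or $h^\sharp=h$ if $n=0$. Then
\[
\|h^\sharp\|\le\|h\|,\qquad\ip{h^\sharp}{w-v}\le0,\qquad\ip h{w-u}\le\ip{h^\sharp}{w-u}\ \text{ for all }u\in\K.
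\]
\end{lemma}
\begin{proof}
The map removes the component of $h$ along $n$ when that component is negative. This gives the first two claims. The third follows from $\ip n{w-u}\ge0$.
\end{proof}

Our method is Alg.~\ref{alg:main}. It uses \emph{caps} $1\le m_1\le m_2\le\cdots$ on the importance weights. The learner may choose $m_t$ adaptively at the start of round $t$, provided each $m_t$ is a bounded random variable. We write $\ell_t^i=o_tp_t^i+(1-o_t)(1-p_t^i)$ for the likelihood of $o_t$ under model $i$.

\renewcommand{\figurename}{Alg.}
\begin{figure}[!ht]
\caption{Corrected Projected Sub-Gradient Descent}\label{alg:main}
\hrule\medskip
Start with any $x_1,y_1^1,\dots,y_1^M\in\K$, scores $S_1^i=0$, and $\Gamma_1=0$. In round $t$:
\begin{enumerate}
\item Set $B_t=6D\Gamma_tm_t$. Form the probability vector $\rho_t^i\propto\exp(S_t^i/B_t)$, taken to be uniform if $B_t=0$ or all scores are $-\infty$.
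\item Set $\bar p_t=\sum_i\rho_t^ip_t^i$ and, with $1/0=\infty$,
\[
a_t^i=\min\{1/p_t^i,m_t\},\qquad\omega_t=\min\{1/\bar p_t,m_t\},\qquad\delta_t^i=a_t^i-\omega_t.
\]
\item Play $w_t=\Proj_\K(v_t)$, where
\[
v_t=\frac{\omega_tx_t+\sum_i\rho_t^i\delta_t^iy_t^i}{\sum_i\rho_t^ia_t^i}.
\]
\item If $o_tg_t=0$, set $\hg_t=0$. Otherwise set $\hg_t=\big(\min\{1,\Gamma_t/\|g_t\|\}\,g_t\big)^\sharp$, using Lemma \ref{lem:proj} with $v=v_t$. In both cases set $\Gamma_{t+1}=\max\{\Gamma_t,o_t\|g_t\|\}$.
\item Update $x_t$ by adaptive descent on $\omega_t\hg_t$. Update each $y_t^i$ by its own adaptive descent on $\delta_t^i\hg_t$.
\item With $b_t^i=\delta_t^i\ip{\hg_t}{w_t-y_t^i}$, set $S_{t+1}^i=S_t^i+b_t^i+\frac12B_t\log\ell_t^i$. Leave the scores unchanged if $B_t=0$.
\end{enumerate}
\medskip\hrule
\end{figure}

The iterate $x_t$ is an ordinary plug-in learner with weight $\omega_t$. The iterate $y_t^i$ learns from the part of the feedback that $x_t$ would be missing if model $i$ were correct. A model gains score by predicting $o_t$ well and by exposing regret on that missing part. The bonus $b_t^i$ is large only when the models disagree, and in that case the likelihoods pay for its fluctuations. A round takes $M+2$ projections and $O(MN)$ further operations.

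\section{Learning with Unknown Observation Probabilities}\label{sec:upper}
Write $a_t=a_t^\star$, $\bar b_t=\sum_i\rho_t^ib_t^i$ and $\bar\ell_t=\sum_i\rho_t^i\ell_t^i$. Almost surely $\ell_t^\star$, $\rho_t^\star$ and $\bar\ell_t$ are positive for all $t$. Define
\[
\hG_T=\Big(\sum_to_ta_t^2\|g_t\|^2\Big)^{1/2}\le G_T,\qquad U_T=\#\{t\le T:p_t<1/m_t\},
\]
\[
d_t=\frac{o_t|\delta_t^\star|}{m_t},\qquad\xi_t=\frac12\log\frac{\bar\ell_t}{\ell_t^\star}+\frac{d_t^2}9,\qquad\Xi_T=\sum_tB_t\xi_t.
\]

\subsection{A Pathwise Guarantee}
Let $0\le p\le p'\le1$ with $p'>0$. The capped weights $a=\min\{1/p,m\}$ and $a'=\min\{1/p',m\}$ satisfy $(p/p')a\le a'\le a\le m$. Hence
\begin{equation}\label{eq:cap}
\frac{|a-a'|}m\le1-\frac p{p'}\le\min\Big\{1,\frac{2(\sqrt{p'}-\sqrt p)}{\sqrt{p'}}\Big\}.
\end{equation}
The next two lemmas use \eqref{eq:cap} to charge second-order terms to the likelihood.

\begin{lemma}\label{lem:mix}
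If $B_t>0$, then $\sum_i\rho_t^i\sqrt{\ell_t^i/\bar\ell_t}\;e^{b_t^i/B_t}\le e^{\bar b_t/B_t}$.
\end{lemma}
\begin{proof}
If $o_t=0$, all $b_t^i$ vanish and the claim is Jensen's inequality. Let $o_t=1$. Put $r^i=\sqrt{p_t^i/\bar p_t}$ and $z^i=b_t^i/B_t$, and let $\E_\rho$ average over $i$ with weights $\rho_t^i$. Since $\E_\rho r^2=1$, we have $\E_\rho r=1-\frac12\E_\rho(r-1)^2$. Since $\|\hg_t\|\le\Gamma_t$, inequality \eqref{eq:cap} gives
\[
|z^i|\le\frac{|\delta_t^i|}{6m_t}\le\min\Big\{\frac16,\frac{|r^i-1|}3\Big\}.
\]
Using $e^{1/6}\le6/5$, we get $(r-1)(e^z-1)\le\frac25(r-1)^2$ and $e^z-1-z\le\frac35z^2\le\frac1{15}(r-1)^2$. Therefore
\begin{align*}
\E_\rho[re^z]&=\E_\rho\big[r+z+(r-1)(e^z-1)+(e^z-1-z)\big]\\
&\le1+\E_\rho z+\Big(\frac25+\frac1{15}-\frac12\Big)\E_\rho(r-1)^2\le e^{\E_\rho z}.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:xi}
For every $t$, $\E_te^{\xi_t}\le1$.
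\end{lemma}
\begin{proof}
Write $p=p_t$, $\bar p=\bar p_t$ and $d=|\delta_t^\star|/m_t\le1$. Then $e^{d^2/9}\le1+d^2/8$, and \eqref{eq:cap} gives $\sqrt{p\bar p}\,d^2\le4(\sqrt p-\sqrt{\bar p})^2$. Thus
\[
\E_te^{\xi_t}\le\sqrt{p\bar p}\,e^{d^2/9}+\sqrt{(1-p)(1-\bar p)}\le\sqrt{p\bar p}+\frac{(\sqrt p-\sqrt{\bar p})^2}2+1-\frac{p+\bar p}2=1.\qedhere
\]
\end{proof}

We can now bound the regret weighted by the true weights $a_t$, although the algorithm does not know which weights these are.

\begin{lemma}\label{lem:path}
Almost surely, for all $u\in\K$,
\[
\sum_to_ta_t\ip{g_t}{w_t-u}\le\sqrt2D\hG_T+(6\log M+4)DLm_T+\Xi_T.
\]
\end{lemma}
\begin{proof}
Clipping changes an observed $g_t$ by a vector of norm $\Gamma_{t+1}-\Gamma_t$. With Lemma \ref{lem:proj}, this gives
\begin{equation}\label{eq:clip}
\sum_to_ta_t\ip{g_t}{w_t-u}\le DLm_T+\sum_ta_t\ip{\hg_t}{w_t-u}.
\end{equation}
The definition of $v_t$ and Lemma \ref{lem:proj} give the cancellation
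\[
\omega_t\ip{\hg_t}{w_t-x_t}+\bar b_t=\Big(\sum_i\rho_t^ia_t^i\Big)\ip{\hg_t}{w_t-v_t}\le0.
\]
Since $a_t=\omega_t+\delta_t^\star$, it follows that
\begin{equation}\label{eq:split}
a_t\ip{\hg_t}{w_t-u}\le\ip{\omega_t\hg_t}{x_t-u}+\ip{\delta_t^\star\hg_t}{y_t^\star-u}+b_t^\star-\bar b_t.
\end{equation}

We sum the first two terms by Lemma \ref{lem:ada}. We have $\omega_t\le a_t+|\delta_t^\star|$, $\|\hg_t\|\le o_t\|g_t\|$ and $D|\delta_t^\star|\|\hg_t\|\le B_td_t/6$. By the triangle inequality, their sum is at most
\begin{equation}\label{eq:two}
\sqrt2D\hG_T+\frac{\sqrt2}3\Big(\sum_tB_t^2d_t^2\Big)^{1/2}\le\sqrt2D\hG_T+\frac{B_T}2+\frac19\sum_tB_td_t^2.
\end{equation}
The last step uses $B_t\le B_T$ and the arithmetic--geometric mean inequality.

For the remaining terms, let $\Phi(S,B)=B\log(\frac1M\sum_ie^{S^i/B})$. This is the logarithm of a power mean of order $1/B$, so it is nonincreasing in $B$. Rounds with $B_t=0$ come first, have $b_t^i=0$, and leave the scores at zero. In all other rounds, Lemma \ref{lem:mix} gives
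\[
\Phi(S_{t+1},B_t)-\Phi(S_t,B_t)\le\bar b_t+\tfrac12B_t\log\bar\ell_t.
\]
We sum these inequalities, using the monotonicity, $\Phi(0,B)=0$ and $\Phi(S,B)\ge S^\star-B\log M$. The result is
\begin{equation}\label{eq:score}
\sum_t(b_t^\star-\bar b_t)\le B_T\log M+\sum_t\frac{B_t}2\log\frac{\bar\ell_t}{\ell_t^\star}.
\end{equation}
Combining \eqref{eq:clip}--\eqref{eq:score} with $B_T\le6DLm_T$ proves the lemma.
\end{proof}

\subsection{First Moment (Expected Regret) Guarantee}
\begin{theorem}\label{thm:first}
Let $\Pi_T=(6\log M+4)m_T+U_T$. Alg.~\ref{alg:main} satisfies
\begin{align*}
\E R_T(u)&\le\sqrt2D\,\E\hG_T+DL\,\E\Pi_T\qquad\text{for every fixed }u\in\K,\\
\E R_T&\le\sqrt2D\,\E[2\hG_T+Q_T]+DL\,\E\Pi_T.
\end{align*}
\end{theorem}
\begin{proof}
Write $1=o_ta_t+(p_t-o_t)a_t+(1-p_ta_t)$. The last term lies in $[0,1]$ and vanishes unless $p_t<1/m_t$. With $\gamma_t=(p_t-o_t)a_tg_t$, Lemma \ref{lem:path} yields
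\begin{equation}\label{eq:master}
R_T(u)\le\sqrt2D\hG_T+DL\Pi_T+\Xi_T+\sum_t\ip{\gamma_t}{w_t-u}.
\end{equation}
Here $\E_t\gamma_t=0$. Also $\E\Xi_T\le0$, by Lemma \ref{lem:xi}, the bound $\xi_t\le e^{\xi_t}-1$, and the $\F_t$-measurability of $B_t$. This proves the first claim.

For the second, we follow \cite{NJLS} and let $z_t$ be adaptive descent on $\gamma_t$, for the analysis only. By Lemma \ref{lem:ada}, for all $u\in\K$,
\begin{equation}\label{eq:ghost}
\sum_t\ip{\gamma_t}{w_t-u}\le\sum_t\ip{\gamma_t}{w_t-z_t}+\sqrt2D\Big(\sum_t\|\gamma_t\|^2\Big)^{1/2}.
\end{equation}
The first sum on the right has mean zero because $z_t$ is $\F_t$-measurable. The square root is at most $\hG_T+Q_T$ because $p_ta_t\le1$.
\end{proof}

\subsection{Higher Moment Guarantees}
We use Pinelis' inequality \cite[Theorem 4.1]{Pinelis}. For martingale differences $\zeta_t$ in a separable Hilbert space and $\theta\ge2$,
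\begin{equation}\label{eq:pinelis}
\Big\|\,\big\|\textstyle\sum_t\zeta_t\big\|\,\Big\|_\theta\le C\sqrt\theta\,\Big\|\big(\textstyle\sum_t\E_t\|\zeta_t\|^2\big)^{1/2}\Big\|_\theta+C\theta\,\Big\|\max_t\|\zeta_t\|\Big\|_\theta.
\end{equation}

\begin{theorem}\label{thm:moments}
Let $V_T=\sum_tp_ta_t^2\|g_t\|^2$. For every $\theta\ge2$, Alg.~\ref{alg:main} satisfies
\[
\|R_T^+\|_\theta\le CD\sqrt\theta\,\big\|\sqrt{V_T}\big\|_\theta+CDL\big((\log M+\theta)\|m_T\|_\theta+\|U_T\|_\theta\big).
\]
\end{theorem}
\begin{proof}
We bound the terms of \eqref{eq:master} and \eqref{eq:ghost}. We have $\sum_t\E_t\|\gamma_t\|^2\le V_T$ and $\|\gamma_t\|\le Lm_T$. Apply \eqref{eq:pinelis} to the scalars $\ip{\gamma_t}{w_t-z_t}$. Apply it also to the vectors of $(\mathbb{R}^N)^T$ having $\gamma_t$ in block $t$ and zeros elsewhere, whose sum has norm $(\sum_t\|\gamma_t\|^2)^{1/2}$. Since $\hG_T\le(\sum_t\|\gamma_t\|^2)^{1/2}+\sqrt{V_T}$, this handles every term except $\Xi_T$.

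It suffices to show $\|\Xi_T^+\|_\theta\le4\theta\|B_T\|_\theta$. Let $B_0=0$, $\beta_t=B_t-B_{t-1}\ge0$ and $Y_t=(\sum_{s=t}^T\xi_s)^+$. Summation by parts gives $\Xi_T^+\le\sum_t\beta_tY_t$. Lemma \ref{lem:xi} and Markov's inequality give $\Pr(Y_t>y\mid\F_t)\le e^{-y}$, so $\E_tY_t^{2\theta}\le(2\theta)^{2\theta}$. Hence
\[
W=\sum_t\beta_tB_t^{\theta-1}Y_t^{2\theta}\qquad\text{satisfies}\qquad\E W\le(2\theta)^{2\theta}\,\E B_T^\theta.
\]
Put $\alpha=(\theta-1)/(2\theta-1)\le1/2$. Comparison with an integral gives $\sum_{t:B_t>0}\beta_tB_t^{-\alpha}\le2B_T^{1-\alpha}$. By H\"older's inequality,
\[
\Xi_T^+\le W^{1/(2\theta)}\big(2B_T^{1-\alpha}\big)^{1-1/(2\theta)}\le2W^{1/(2\theta)}B_T^{1/2}.
\]
The Cauchy--Schwarz inequality now gives $\E(\Xi_T^+)^\theta\le2^\theta(\E W\,\E B_T^\theta)^{1/2}\le(4\theta)^\theta\,\E B_T^\theta$.
\end{proof}

\begin{corollary}\label{cor:floor}
Suppose $p_t\ge p>0$ for all $t$, and take $m_t=1/p$. Then, for all $T$, all $u\in\K$ and all $\theta\ge1$,
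\begin{align*}
\E R_T(u)&\le\sqrt2D\,\E G_T+\frac{(6\log M+4)DL}p,\\
\|R_T^+\|_\theta&\le CDL\min\Big\{T,\ \sqrt{\frac{\theta T}p}+\frac{\log M}p\Big\}.
\end{align*}
\end{corollary}
\begin{proof}
Here $U_T=0$, $\hG_T=G_T$ and $V_T\le L^2T/p$, so Theorem \ref{thm:first} gives the first bound. For the second, we may assume $\theta\ge2$. The bound $DLT$ always holds, and it is the minimum when $\theta>pT$. When $\theta\le pT$, apply Theorem \ref{thm:moments} and use $\theta/p\le\sqrt{\theta T/p}$.
\end{proof}

\begin{remark}
Markov's inequality gives $\Pr(R_T>e\|R_T^+\|_\theta)\le e^{-\theta}$. The algorithm does not depend on $\theta$, so it has a high-probability guarantee at every confidence level.
\end{remark}

\section{Minimax Regret Lower Bounds under Observation Failures}\label{sec:lower}
The learners in this section may be randomized. Fix $u_\pm\in\K$ at distance $D$, and put $\mathbf e=(u_+-u_-)/D$ and $\bar u=(u_++u_-)/2$. The function $w\mapsto2\ip{\mathbf e}{w-\bar u}/D$ maps $\K$ onto $[-1,1]$. Let $\psi_t$ be its value at $w_t$. For the linear losses $f_t(w)=h_t\ip{\mathbf e}w$ with scalars $h_t$,
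\begin{equation}\label{eq:line}
R_T=\frac D2\Big(\sum_th_t\psi_t+\Big|\sum_th_t\Big|\Big).
\end{equation}

\subsection{A Lower Bound for Every Observation Process}
\begin{theorem}\label{thm:every}
Let $p_t\in(0,1]$ and $L_t\in(0,L]$ be arbitrary functions of $o_1,\dots,o_{t-1}$, known to the learner. For every $T$, there is a randomized adversary with linear losses and $\|g_t\|=L_t$ against which every learner has
\[
\E R_T\ge cD\,\E[G_T+Q_T].
\]
\end{theorem}
\begin{proof}
We divide the rounds into levels and hide one random sign in each level. Let $\tau_j=2^{j-1}L_1$ for $j\ge0$, $r_t=L_t/p_t$ and $\alpha_t(j)=\min\{1,r_t/\tau_j\}$. Start at level $j=0$, with all loads $A_j=0$. In round $t$, increase $j$ until $A_j+L_t\alpha_t(j)\le\tau_j$. Then assign $t$ to level $j$, set $\alpha_t=\alpha_t(j)$, and add $L_t\alpha_t$ to $A_j$. The level of $t$ and the value $\alpha_t$ depend only on $o_1,\dots,o_{t-1}$.

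From now on $A_j\le\tau_j$ denotes the final load and $J$ the final level. Round $1$ does not fit in level $0$, so $J\ge1$. The first round $t$ of level $J$ did not fit in level $J-1$, and $\alpha_t(J-1)\le2\alpha_t(J)$. Hence $A_{J-1}+2A_J>\tau_J/2$, which gives
\begin{equation}\label{eq:load}
\max_jA_j\ge\tau_J/6.
\end{equation}
Let $I_j$ be the sum of $o_t\alpha_t^2$ over level $j$. On that level $p_t\alpha_t\le L_t/\tau_j$, so $\E I_j\le\E A_j/\tau_j\le\Pr(J\ge j)$. Since $I_j=0$ when $J<j$, the Cauchy--Schwarz inequality gives $\E\sqrt{I_j}\le\Pr(J\ge j)$. As $\sum_{j\le J}\tau_j\le2\tau_J$, we obtain
\begin{equation}\label{eq:info}
\sum_j\tau_j\E\sqrt{I_j}\le2\E\tau_J,\qquad\sum_j\E A_j\le2\E\tau_J.
\end{equation}

We next compare $G_T$ and $Q_T$ with $\tau_J$. Rounds of level $j$ with $r_t\le\tau_j$ have $r_t=\tau_j\alpha_t$, and together contribute at most $\tau_j\sqrt{I_j}$ to $G_T$. The other rounds of that level have $\alpha_t=1$. They contribute at most the sum of their $o_tr_t$, whose mean is at most $\E A_j$. By \eqref{eq:info}, $\E G_T\le4\E\tau_J$. Every round of level $j$ has $L_t\le\tau_j$, since otherwise $\alpha_t=1$ and it would not fit. Thus $L_t\le\min\{\tau_j,r_t\}=\tau_j\alpha_t$, and the sum of $L_t^2$ over the level is at most $\tau_jA_j\le\tau_j^2$. So $Q_T\le2\tau_J$, and $\E[G_T+Q_T]\le6\E\tau_J$.

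Let $\epsilon=1/36$, and let $Z_0,Z_1,\dots$ be independent uniform signs. In a round $t$ of level $j$, the adversary draws a fresh sign $\sigma_t$ with mean $\epsilon\alpha_tZ_j$ and sets $h_t=L_t\sigma_t$. The sequence $o=(o_1,\dots,o_T)$ does not depend on the signs, so we may condition on it. Jensen's inequality and \eqref{eq:load} give
\[
\E\Big|\sum_th_t\Big|\ge\epsilon\,\E\Big|\sum_jZ_jA_j\Big|\ge\epsilon\,\E\max_jA_j\ge\frac\epsilon6\E\tau_J.
\]
Given $o$, the learner's data depend on $Z_j$ only through the observed signs of level $j$. Signs with means $\mu$ and $-\mu$, where $0\le\mu\le1/2$, have Kullback--Leibler divergence $\mu\log\frac{1+\mu}{1-\mu}\le4\mu^2$. Pinsker's inequality therefore gives $|\E[Z_j\psi_t\mid o]|\le\epsilon\sqrt{2I_j}$. For $t$ in level $j$, we also have $\E[\sigma_t\psi_t\mid o]=\epsilon\alpha_t\E[Z_j\psi_t\mid o]$. By \eqref{eq:info},
\[
\E\sum_th_t\psi_t\ge-\sqrt2\epsilon^2\sum_j\tau_j\E\sqrt{I_j}\ge-2\sqrt2\epsilon^2\,\E\tau_J\ge-\frac\epsilon{12}\E\tau_J.
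\]
Now \eqref{eq:line} gives $\E R_T\ge\epsilon D\,\E\tau_J/24$, which completes the proof.
\end{proof}

\begin{remark}\label{rem:value}
With known probabilities, adaptive descent on $o_tg_t/p_t$ has $\E R_T\le\sqrt2D\,\E[2G_T+Q_T]$, by Lemma \ref{lem:ada} and \eqref{eq:ghost} with $a_t=1/p_t$. So, for each process in Theorem \ref{thm:every}, the minimax expected regret subject to $\|g_t\|\le L_t$ is of order $D\,\E[G_T+Q_T]$, evaluated at $\|g_t\|=L_t$.
\end{remark}

\subsection{Dependence on the Moment Order and the Number of Models}
\begin{lemma}\label{lem:theta}
Let $p_t=p\le1/2$ for all $t$, and let $\theta\ge1$. For every learner, some loss sequence gives $\|R_T^+\|_\theta\ge cDL\min\{T,\sqrt{\theta T/p}\}$.
\end{lemma}
\begin{proof}
For $\theta<2$, use Theorem \ref{thm:every} with $L_t=L$. Then $G_T=L\sqrt K/p$, where $K$ is binomial with parameters $T,p$. H\"older's inequality gives $\E\sqrt K\ge(\E K)^{3/2}/(\E K^2)^{1/2}\ge pT/\sqrt{1+pT}$, which suffices.

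For $\theta\ge2$, put $\epsilon=\frac12\min\{1,\sqrt{\theta/(pT)}\}$ and $h_t=L\sigma_t$. Under the law $P^z$, $z\in\{-1,0,1\}$, the signs $\sigma_t$ are independent with mean $\epsilon z$. Let $\mathcal H$ be generated by the learner's randomness and all pairs $(o_t,o_t\sigma_t)$. For $z=\pm1$, \eqref{eq:line} gives $\E^z[R_T\mid\mathcal H]\ge DLY_z/2$, where
\[
Y_z=\sum_to_t\sigma_t(\psi_t+z)+\epsilon\sum_t(1-o_t)(1+z\psi_t).
\]
The first sum has mean zero under $P^0$. Hence $\E^0[Y_1+Y_{-1}]=2\epsilon(1-p)T$, and we can fix $z=\pm1$ with $\E^0Y_z\ge\epsilon T/2$.

On $\mathcal H$, the density of $P^0$ with respect to $P^z$ is $\Lambda=\prod_{t:o_t=1}(1+\epsilon z\sigma_t)^{-1}$. It satisfies
\[
\E^0\Lambda=\Big(1+\frac{p\epsilon^2}{1-\epsilon^2}\Big)^T\le e^{\theta/3}.
\]
With $\theta'=\theta/(\theta-1)\le2$, Jensen's inequality gives $(\E^z\Lambda^{\theta'})^{1/\theta'}=(\E^0\Lambda^{\theta'-1})^{1/\theta'}\le(\E^0\Lambda)^{1/\theta}\le e^{1/3}$. Taking norms under $P^z$, H\"older's and Jensen's inequalities yield
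\[
\frac{\epsilon T}2\le\E^z[Y_z^+\Lambda]\le e^{1/3}\|Y_z^+\|_\theta\le\frac{2e^{1/3}}{DL}\|R_T^+\|_\theta.
\]
In both cases the losses can be drawn before the game, so some fixed sequence attains the bound.
\end{proof}

The next construction correlates the losses with the observation probabilities so that the observed signs look symmetric, in the spirit of \cite{RR}. A soft-covering argument, as in \cite{Wyner}, shows that $M$ randomly chosen models sustain this for about $(\log M)/p$ rounds.

\begin{lemma}\label{lem:M}
Let $p\le1/2$, $M\ge72^2$ and $n=\min\{T,\lfloor(\log M)/(4p)\rfloor\}$. There are $M$ deterministic models with values in $\{p,2p\}$ such that every learner has $\E R_T\ge DLn/12$ for some true model and some loss sequence.
\end{lemma}
\begin{proof}
Draw words $\sigma^1,\dots,\sigma^M\in\{\pm1\}^n$ with independent entries, each equal to $+1$ with probability $2/3$. For $t\le n$, model $i$ announces $p$ if $\sigma_t^i=1$ and $2p$ otherwise. Afterwards it announces $p$. Choose $\star$ uniformly and an independent uniform sign $Z$. Set $h_t=LZ\sigma_t^\star$ for $t\le n$, and $h_t=0$ afterwards.

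Fix $t\le n$ and put $X_s=o_s\sigma_s^\star$. Let $P_\sigma$ be the law of $(X_1,\dots,X_{t-1},\sigma_t^\star)$ when the true word is $\sigma$. Given the models, this vector has law $\bar P=\frac1M\sum_iP_{\sigma^i}$. The average $\mu=\E_\sigma P_\sigma$ over a random word is a product law. Under $\mu$, each $X_s$ equals $+1$ and $-1$ with the same probability $2p/3$.

Put $\chi_t^2=\sum_x(\bar P(x)-\mu(x))^2/\mu(x)$. Independence of the words and of their entries gives
\[
\E\chi_t^2\le\frac1M\E_\sigma\sum_x\frac{P_\sigma(x)^2}{\mu(x)}=\frac{2\lambda^{t-1}}M.
\]
The factor $2$ comes from the last coordinate. The values $+1$, $-1$ and $0$ of each other coordinate give
\[
\lambda=p+2p+\Big(1-\frac{4p}3+\frac{2p^2/9}{1-4p/3}\Big)\le1+2p.
\]
Since $e^{2pn}\le\sqrt M$, we obtain $\E\chi_t\le(2/\sqrt M)^{1/2}\le1/6$.

Given the models and the learner's randomness, $\psi_t$ is a function of $(ZX_s)_{s<t}$. Under $\mu$, this vector is independent of $(Z,\sigma_t^\star)$ by symmetry, so $Z\sigma_t^\star\psi_t$ has mean zero. Under $\bar P$, its mean is therefore at least $-\sum_x|\bar P(x)-\mu(x)|\ge-\chi_t$. By \eqref{eq:line}, for fixed models and every learner,
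\[
\E R_T\ge\frac{DL}2\sum_{t\le n}\Big(\frac1M\sum_i\sigma_t^i-\chi_t\Big).
\]
The right side does not depend on the learner, and its mean over the words is at least $\frac{DL}2(\frac n3-\frac n6)$. Fix words attaining this value. For each learner, some pair $(\star,Z)$ then attains the bound.
\end{proof}

\subsection{Minimax Optimality of the Regret Moment Guarantees}
Define the minimax value
\[
\mathcal R_\theta(T,p,M)=\sup_{\text{models}}\ \inf_{\text{learner}}\ \sup_{\star,\ \text{adversary}}\|R_T^+\|_\theta,
\]
where the first supremum is over all lists of $M$ models with values in $[p,1]$.

\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ such that, for every decision set of diameter $D$ and all $T\ge1$, $M\ge1$, $0<p\le1/2$ and $\theta\ge1$,
\[
c\ \le\ \frac{\mathcal R_\theta(T,p,M)}{DL\min\big\{T,\ \sqrt{\theta T/p}+(\log M)/p\big\}}\ \le\ C.
\]
Alg.~\ref{alg:main} with $m_t=1/p$ attains the upper bound simultaneously for all $T$, $L$ and $\theta$. The lower bound holds even for deterministic models and loss sequences fixed in advance.
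\end{theorem}
\begin{proof}
Corollary \ref{cor:floor} is the upper bound. Lemma \ref{lem:theta} gives $\mathcal R_\theta\ge cDL\min\{T,\sqrt{\theta T/p}\}$. It remains to show $\mathcal R_\theta\ge cDL\min\{T,(\log M)/p\}$, since the average of these two bounds gives the claim. For $M\ge72^2$, this is Lemma \ref{lem:M}. For smaller $M$, it follows from the first bound, because $\log M\le9$ and $\min\{T,1/p\}\le\min\{T,\sqrt{T/p}\}$.
\end{proof}

\begin{remark}
Let $pT\ge1$ and $\theta=1$. Not knowing the model costs only a constant factor exactly when $\log M=O(\sqrt{pT})$. Here $pT$ is the expected number of observations at the lowest allowed rate.
\end{remark}

\section{Learning with Arbitrarily Small Probabilities}\label{sec:nofloor}
We now allow any $p_t\in[0,1]$ and let the algorithm choose its caps. Put $\kappa=1+\log M$. Let $\widehat p_t$ be the Bayes forecast, that is, the average of the $p_t^i$ with weights proportional to $\prod_{s<t}\ell_s^i$ (uniform if all of these vanish). Set
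\begin{equation}\label{eq:tune}
m_t=\min\big\{m\in\{1,2,4,\dots\}:\ \#\{s\le t:\widehat p_s<4/m\}\le\kappa m\big\}.
\end{equation}
These caps are nondecreasing, and $m_t\le2t$. Write $U(q)=\#\{t\le T:p_t<q\}$.

\begin{theorem}\label{thm:nofloor}
With the caps \eqref{eq:tune}, Alg.~\ref{alg:main} satisfies, for every $q\in(0,1]$ and $u\in\K$,
\begin{equation}\label{eq:nofloor}
\E R_T(u)\le\sqrt2D\,\E\hG_T+CDL\Big(\frac\kappa q+\E U(q)\Big).
\end{equation}
The same bound holds for $\E R_T$ with $2\hG_T+Q_T$ in place of $\hG_T$. For $\theta\ge2$ and a constant $C_\theta$ depending only on $\theta$,
\[
\|R_T^+\|_\theta\le C_\theta D\,\Big\|\Big(\sum_{t:p_t\ge q}\frac{\|g_t\|^2}{p_t}\Big)^{1/2}\Big\|_\theta+C_\theta DL\Big(\frac\kappa q+\|U(q)\|_\theta\Big).
\]
\end{theorem}
\begin{proof}
We start with the standard bound on $H=\sum_t(\sqrt{p_t}-\sqrt{\widehat p_t})^2$. Let $\widehat\ell_t$ be the likelihood of $o_t$ under $\widehat p_t$. Then $\prod_t\widehat\ell_t=\frac1M\sum_i\prod_t\ell_t^i\ge\frac1M\prod_t\ell_t^\star$, and
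\[
\E_t\sqrt{\widehat\ell_t/\ell_t^\star}\le1-\tfrac12(\sqrt{p_t}-\sqrt{\widehat p_t})^2.
\]
Hence $\E[e^{H/2}\prod_t(\widehat\ell_t/\ell_t^\star)^{1/2}]\le1$, and so $\E e^{H/2}\le\sqrt M$. It follows that $\E H\le\log M$ and $\|H\|_\theta\le\log M+2\theta$.

If $m_T>32/q$, then $m_T/2$ fails the test in \eqref{eq:tune}, so
\[
\kappa m_T/2<\#\{t\le T:\widehat p_t<q/4\}\le U(q)+4H/q.
\]
In all cases, therefore,
\begin{equation}\label{eq:mT}
\kappa m_T\le2U(q)+(32\kappa+8H)/q.
\end{equation}

A round counted by $U_T$ has $p_t<q$, or $\widehat p_t<4/m_t$, or else $(\sqrt{\widehat p_t}-\sqrt{p_t})^2\ge1/m_t>q$. For each $m$, at most $\kappa m$ rounds have both $m_t=m$ and $\widehat p_t<4/m$, by \eqref{eq:tune} at the last such round. Summing over the powers of two $m\le m_T$ gives
\begin{equation}\label{eq:UT}
U_T\le U(q)+2\kappa m_T+H/q.
\end{equation}
We substitute \eqref{eq:mT} and \eqref{eq:UT} into Theorems \ref{thm:first} and \ref{thm:moments}. For the latter, the rounds with $p_t<q$ contribute at most $L^2m_TU(q)\le L^2(m_T+U(q))^2$ to $V_T$.
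\end{proof}

\section{Observation Probability Generated by an Unknown Prior}\label{sec:prior}
We finally consider the setting of \cite[Section VII]{GK}. At the start and after each observation, a hidden probability $X\in(0,1]$ is drawn independently from a fixed unknown prior, and it is used until the next observation. The adversary sees past observation times but not the hidden draws.

The gaps between observations are then independent and identically distributed, with survival function $s(k)=\Pr(\text{gap}>k)=\E(1-X)^k$. After $k$ consecutive failures, $p_t$ equals the hazard $\phi(k)=1-s(k+1)/s(k)$, taken to be $1$ if $s(k)=0$. Any survival function defines a model in this way. We first treat general families of them.

\begin{lemma}\label{lem:cover}
Let $T\ge2$ and $\eta=T^{-5}$. Let $\mathcal S$ be a family of survival vectors $(s(0),\dots,s(T))$, each within $\eta$ in the maximum norm of a fixed subspace of dimension $d\ge1$. There is a learner such that, for every $s\in\mathcal S$, $q\in(0,1]$ and $u\in\K$,
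\[
\E R_T(u)\le\sqrt2D\,\E G_T+CDL\Big(\frac{d\log T}q+\E U(q)\Big).
\]
The same holds for $\E R_T$ with $2G_T+Q_T$ in place of $G_T$.
\end{lemma}
\begin{proof}
Take a maximal subset of $\mathcal S$ with pairwise distances above $4\eta$. Its approximants in the subspace have norm at most $2$ and are more than $2\eta$ apart. Comparing volumes bounds its size by $M\le(1+2/\eta)^d$, so $\kappa\le Cd\log T$. Run Alg.~\ref{alg:main} on these models with the caps \eqref{eq:tune}.

The true $s$ is within $4\eta$ of some chosen $s'$. We mark quantities computed from $s'$ by primes. Since $s(k)\phi(k)=s(k)-s(k+1)$, we have $s(k)|\phi(k)-\phi'(k)|\le12\eta$ for $k<T$. At most $T$ gaps begin by time $T$, so the expected number of rounds preceded by exactly $k$ consecutive failures is at most $Ts(k)$. Hence
\[
\Delta=\sum_t|p_t-p_t'|\qquad\text{satisfies}\qquad\E\Delta\le12T^2\eta=12T^{-3}.
\]

Run the same learner and adversary under $s$ and under $s'$, extending the adversary arbitrarily to histories that are impossible under $s$. If the bits $o_t$ are generated from common uniform variables, the two runs differ with probability at most $\E\Delta$. Let $C_0$ be the constant in \eqref{eq:nofloor}, and put
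\[
W=R_T(u)-\sqrt2D\hG_T'-C_0DL\,U'(q/2).
\]
Under $s'$, Theorem \ref{thm:nofloor} bounds the mean of $W$ by $2C_0DL\kappa/q$. Since $m_T\le2T$, we always have $|W|\le CDLT^{3/2}$. Thus $\E W\le CDL\kappa/q$ under $s$ as well.

The map $p\mapsto\min\{1/p,m\}$ is $m^2$-Lipschitz, so $\hG_T'\le G_T+4T^2L\Delta$. Also $U'(q/2)\le U(q)+2\Delta/q$. Taking expectations proves the first claim. The same argument with $R_T$ and $2\hG_T'+Q_T$ in $W$ proves the second.
\end{proof}

The next proof uses polynomial approximation of the mixture kernel, a standard method for bounding the entropy of mixtures \cite{GV}.

\begin{theorem}\label{thm:prior}
For each $T\ge2$, there is a learner such that, for every prior on $(0,1]$, every $q\in(0,1]$ and every $u\in\K$,
\[
\E R_T(u)\le\sqrt2D\,\E G_T+CDL\Big(\frac{\log^3T}q+T\,\E\big[X^{-1}\mathbf 1\{X<2q\}\big]\Big).
\]
The same holds for $\E R_T$ with $2G_T+Q_T$ in place of $G_T$. If $\E X^{-\beta}<\infty$ for some $\beta>2$, the second term is $O(DL\,T^{1/\beta}\log^3T)=o(DL\sqrt T)$ at the best $q$.
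\end{theorem}
\begin{proof}
Write $1-X=e^{-y}$. Each survival vector is an average of vectors $(e^{-ky})_{k=0}^T$, so it suffices to approximate these by a subspace. For $y\le\eta/T$, the vector is within $\eta$ of $(1,\dots,1)$. For $y\ge\log(1/\eta)$, including $X=1$, it is within $\eta$ of $(1,0,\dots,0)$. The remaining range is covered by $O(\log T)$ intervals $[b/2,b]$. On such an interval,
\[
e^{-ky}=\sum_{j\ge0}\frac{(b-y)^j}{j!}\,k^je^{-kb}.
\]
The terms with $j\ge J$ sum to at most $2^{-J}e^{-kb}\sum_j(kb)^j/j!=2^{-J}$. With $J=\lceil\log_2(1/\eta)\rceil$, the $J$ vectors $(k^je^{-kb})_{k=0}^T$, $j<J$, therefore suffice for this interval. Lemma \ref{lem:cover} applies with $d\le C\log^2T$.

Let $X_t$ be the hidden probability in force in round $t$, so that $p_t=\E[X_t\mid o_1,\dots,o_{t-1}]$. If $p_t<q$, Markov's inequality shows that $X_t<2q$ with conditional probability at least $1/2$. The first $T$ gaps cover all $T$ rounds, and a gap with hidden probability $X$ has mean length $1/X$. Thus
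\[
\E U(q)\le2\,\E\#\{t\le T:X_t<2q\}\le2T\,\E\big[X^{-1}\mathbf 1\{X<2q\}\big].
\]
For the last claim, bound the final expectation by $(2q)^{\beta-1}\E X^{-\beta}$ and take $q=T^{-1/\beta}$.
\end{proof}

\begin{remark}
By Remark \ref{rem:value}, the minimax expected regret with a known prior is of order $D\,\E[G_T+Q_T]\ge DL\sqrt T$, evaluated at $\|g_t\|=L$. Under the moment condition, the learner of Theorem \ref{thm:prior} is therefore within a universal constant factor of this value for all large $T$, without knowing the prior or $\beta$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
We have determined the minimax moments of the regret under sub-gradient observation failures when the observation process is only known to belong to a finite class. The uncertainty costs an additive term of order $DL(\log M)/p$, and the leading term of the expected regret is necessary for each individual process. The same algorithm handles arbitrarily small probabilities and, through a finite cover, an unknown prior.

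Our guarantees require a correct or very accurate model in the class, and the running time is linear in $M$. In particular, the learner of Theorem \ref{thm:prior} uses $\exp(O(\log^3T))$ models, and we do not claim that its logarithmic factor is optimal. We leave a polynomial-time version for that setting open.

\end{document}
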